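# Phase transition of iterative proportional fitting in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proportional fitting (IPF) rescales a table until it has prescribed margins. On matrices it is the Sinkhorn–Knopp algorithm, whose running time was shown by He to undergo a phase transition at density $1/2$. In statistics, the procedure is needed above all for overlapping margins. The basic case is a three-way table with all three two-way margins prescribed, and there the tools behind the matrix theory are unavailable.

We show that three-way IPF has a sharp phase transition at density $2/3$. The targets are the margins of a data table dominated by the input table. The density is the smallest fraction of entries on a line of the data table that exceed a fixed positive constant.

Above $2/3$, the scaling factors are bounded independently of the size of the table, and the error of unmodified IPF decays faster than every power of the iteration count, again uniformly in the size. A table with $N$ cells is fitted to error $\varepsilon$ in $N^{o(1)}+O(\log(1/\varepsilon))$ iterations. At density $2/3$, the scaling factors can be arbitrarily large and $\Omega(1/\varepsilon)$ iterations can be necessary.

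As an application, every $n\times n\times n$ table of density above $5/7$ can be scaled to have all line sums equal to one, and IPF finds this scaling in almost linear time.

## 1. Introduction

A *line* of a three-way table is obtained by fixing two coordinates, and a *plane* by fixing one. The three-way scaling problem asks for positive factors, one per line, such that the table $A(x,y,z)\,a(y,z)\,b(x,z)\,c(x,y)$ has prescribed line sums. Iterative proportional fitting [DS40] corrects the three families of lines in turn. It is the standard way to compute the maximum likelihood estimate in the model of no three-factor interaction [Bar35], the smallest hierarchical log-linear model that has no closed-form estimate even for complete tables. Its convergence is classical [Fie70, Csi75].

For matrices, the speed of convergence is now well understood. He [He25] proved that $O(\log n+\log(1/\varepsilon))$ iterations suffice when a fixed fraction $\gamma>1/2$ of the entries in every row and column are comparable to the largest entry. Below density $1/2$, the count can be polynomial in $1/\varepsilon$. Later work treats general margins [He26a] and spectral conditions [He26b]. For several *one-way* margins and bounded costs, Carlier [Car22] obtained a dimension-free linear rate.

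Overlapping margins are harder. Every linear program can be encoded as a three-way line-sum problem [DO06], so no simple analogue of Hall's theorem is to be expected. The analysis in [He25] rests on the permanent, following [LSW98], and on the monotonicity of the extreme row and column sums. Neither tool carries over. Eckstein and Lakhal [EL25] prove linear convergence for general linear constraints, at a rate governed by a uniform bound on the dual iterates and by the angles between the constraint spaces. To obtain a complexity bound, those quantities must be controlled from the input. This leaves two questions.

- Does high density alone make three-way IPF fast?
- If so, what is the critical density?

### 1.1. Main Results

Let $\Omega=X\times Y\times Z$ be a product of finite sets and let $N=|\Omega|$. A *table* is a real function on $\Omega$. We write $\mathbf E$ for the average over $\Omega$ and $\mathbf E_i$ for the average over coordinate $i$. The norms $\|\cdot\|_q$ refer to the uniform probability measure.

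An *instance* is a pair of tables with $0\le P\le A\le 1$. The input is $A$, and the targets are the margins $\mathbf E_1P,\mathbf E_2P,\mathbf E_3P$. In the statistical setting, $P$ is the table of counts divided by the largest count, and $A$ is the indicator of the cells that are not structural zeros. The instance is *$(\gamma,\rho)$-dense* if, on every line, at least a fraction $\gamma$ of the cells have $P\ge\rho$.

IPF starts from $A^{(0)}=A$ and sets
$$A^{(k)}=A^{(k-1)}\,\frac{\mathbf E_iP}{\mathbf E_iA^{(k-1)}},\qquad i\equiv k \pmod 3 .$$
The error of a table $W$ is $\operatorname{err}(W)=\sum_i\|\mathbf E_iW-\mathbf E_iP\|_1$.

**Upper bounds.** Our main theorem concerns the unmodified procedure.

**Theorem 1.1.** *Let $\gamma>2/3$ and $\rho,a>0$. There are constants $C=C(\gamma,\rho)$ and $C_a=C_a(\gamma,\rho)$ such that, for every $(\gamma,\rho)$-dense instance and every $\varepsilon\in(0,1/2]$, we have $\operatorname{err}(A^{(k)})\le\varepsilon$ whenever*
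$$k\ \ge\ \min\bigl\{C_a\,\varepsilon^{-a},\ \ C_aN^{a}+C\log(1/\varepsilon)\bigr\}.$$

An iteration costs $O(N)$ operations, so inverse polynomial accuracy takes time $N^{1+o(1)}$. The proof begins with a constant bound on the condition number of the scaling. This is the three-dimensional counterpart of the entry bounds in [HL08, He25].

**Theorem 1.2.** *Let $\gamma>2/3$ and $\rho>0$. Every $(\gamma,\rho)$-dense instance has a scaling $A^*=Ae^{F_1+F_2+F_3}$ with the margins of $P$, where $F_i$ does not depend on coordinate $i$ and $\|F_i\|_\infty\le C(\gamma,\rho)$.*

**Corollary 1.3.** *Under the same hypothesis, a projected gradient method finds a scaling with error $\varepsilon$ using $O(N\log(1/\varepsilon))$ arithmetic operations and exponentials.*

**Lower bounds.** Both theorems fail at density $2/3$, and therefore at every smaller density.

**Theorem 1.4.** *Let $3\mid n$ and $0<\varepsilon\le10^{-3}$. There is a $(2/3,1)$-dense $n\times n\times n$ instance, with $A$ positive and exactly scalable and with all target line sums equal, such that*
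$$\operatorname{err}(A^{(k)})>\varepsilon\qquad\text{for all } k\le 10^{-3}/\varepsilon .$$
*The instance can be chosen to make $\max(A^*/A)/\min(A^*/A)$ arbitrarily large.*

The dependence on the accuracy thus changes from $\log(1/\varepsilon)$ to at least $1/\varepsilon$ exactly at $\gamma=2/3$. The upper bounds are proved in Section 3 and the lower bound in Section 4.

**An application.** A nonnegative table is *tristochastic* if all its line sums equal one. For this target no data table is given, and feasibility is itself in question.

**Theorem 1.5.** *Fix $\gamma>5/7$ and $\rho>0$. Let $A$ be an $n\times n\times n$ table with entries in $[0,1]$ in which every line has at least $\gamma n$ entries that are at least $\rho$. Then $A$ has a tristochastic scaling whose entries are within a constant factor of those of $A/n$. IPF makes the sum of the absolute errors of all $3n^2$ line sums at most $\varepsilon$ in $n^{o(1)}+O(\log(1/\varepsilon))$ iterations.*

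The closest earlier results concern the symmetric version of the feasibility question, that of fractional Steiner triple systems. There the sufficient density has been lowered from about $0.88$ [Lee23] to $0.858$ [Zhe24] and then to $0.73$ [DLP26]. Theorem 1.5 is proved in Appendix A.

Two points remain open. We do not know whether unmodified IPF always attains the $O(\log(1/\varepsilon))$ iteration count of Corollary 1.3. Also, when only $A$ is assumed dense and the target is tristochastic, Theorems 1.4 and 1.5 place the threshold in $[2/3,5/7]$ without determining it.

### 1.2. Technique Overview

**The origin of $2/3$.** The logarithm of a scaling is a sum of three functions of two variables. Such a sum cannot concentrate on a set that occupies less than a third of every line. In $L^2$ this is a short argument in the spirit of the uncertainty principle of Donoho and Stark [DoS89]. We transfer it to $L^1$ and $L^\infty$, and then bound the optimal scaling successively on the whole table, on planes, and on cells.

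**Controlling the iterates.** A bounded limit does not imply bounded iterates. Convexity brings most cells close to their limits, but it allows a few planes to sink far below theirs. Each plane runs a two-dimensional Sinkhorn–Knopp iteration, which is disturbed once per cycle by the transversal lines. We adapt the median argument of [He25] to show that a sunken plane recovers at constant speed unless a noticeable part of its mass is suddenly multiplied by a huge factor.

Such multiplications can occur, but the decrease they cause in the convex potential is much larger than the fraction of planes they disturb. Only an arbitrarily small part of the progress made at one time scale can therefore reappear as error at the next. This gives decay faster than any power.

## 2. Preliminary

Write $H=\{P\ge\rho\}$ and $\delta=1-\gamma$. Throughout, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\rho$. Subscripts indicate further dependence. We put $u_+=\max(u,0)$ and $u^-=\max(-u,0)$. Every line average of $P$ lies in $[\gamma\rho,1]$.

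**The space of potentials.** Let $\mathcal V$ be the space of tables $F=F_1+F_2+F_3$ with $F_i$ independent of coordinate $i$. We regard $F_i$ as a *potential* on the lines of direction $i$. Two tables have the same margins exactly when their difference is orthogonal to $\mathcal V$.

The projection $\Pi=\prod_i(I-\mathbf E_i)$ annihilates $\mathcal V$, so
$$F=\sum_i\mathbf E_iF-\sum_{i<j}\mathbf E_i\mathbf E_jF+\mathbf EF\qquad(F\in\mathcal V).\tag{1}$$
The decomposition of $F$ into potentials is not unique. The *canonical* one is
$$F_3=\mathbf E_3F,\qquad F_2=\mathbf E_2(I-\mathbf E_3)F,\qquad F_1=\mathbf E_1(I-\mathbf E_2)(I-\mathbf E_3)F .$$
It satisfies $\|F_i\|_q\le4\|F\|_q$ for all $q$.

**Tools about IPF.** For $F\in\mathcal V$, let
$$\Phi(F)=\mathbf E[Ae^F-PF].$$
We have $\Phi(0)\le1$. Since $A\ge P$ and $e^u-u\ge|u|$, every cell satisfies
$$Ae^F-PF\ \ge\ \rho\,|F|\,1_H .\tag{2}$$

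Write $A^{(k)}=A^{(k-1)}e^{\Delta_k}$, where $e^{\Delta_k}$ is the factor applied in step $k$. Put $\psi(u)=e^{-u}-1+u$. Step $k$ decreases $\Phi$ by
$$p_k=\mathbf E[P\psi(\Delta_k)]\ \ge\ \gamma\rho\,\mathbf E\psi(\Delta_k).\tag{3}$$
In particular $\sum_kp_k\le1$. Put $\bar p_k=p_{k-1}+p_k$.

**Lemma 2.1.** *Let $k\ge3$.*

1. *For $V\in\mathcal V$, we have $|\mathbf E[(A^{(k)}-P)V]|\le C(\bar p_k\|V\|_\infty+\sqrt{\bar p_k}\,\|V\|_2)$.*
2. *If $S$ is a union of lines of one direction, then $\mathbf E[A^{(k)}1_S]\le2\Pr[S]+4\bar p_k$.*
3. *There is a function $\chi$, depending only on $\gamma$ and $\rho$ and tending to $0$ at infinity, such that for $j\in\{k-1,k-2\}$ and all large $K$,*
$$\mathbf E(A^{(k)}-KA^{(j)})_+\le\chi(K)\,\bar p_k .$$

*Proof.* Since $(e^{-u/2}-1)^2\le\psi(u)$, we have $\|\sqrt{A^{(k)}}-\sqrt{A^{(k-1)}}\|_2^2\le p_k$. Let $j\in\{k-2,k-1,k\}$ be the last step in direction $i$. Then $\mathbf E_iA^{(j)}=\mathbf E_iP\le1$ and
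$$\|\sqrt{A^{(k)}}-\sqrt{A^{(j)}}\|_2^2\le2\bar p_k .$$
For (1), apply $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$ and Cauchy–Schwarz to $\mathbf E[(A^{(k)}-A^{(j)})V_i]$, where $V_i$ is the canonical potential. For (2), use $a\le2b+2(\sqrt a-\sqrt b)^2$.

For (3), note that $\psi(u)\ge u/3$ when $u\ge1$. Hence, for $K\ge3$,
$$\mathbf E(A^{(k)}-KA^{(k-1)})_+\le\Pr[\Delta_k>\log K]\le Cp_k/\log K .$$
For two steps, use $(a-K_1K_2b')_+\le(a-K_1b)_++K_1(b-K_2b')_+$ with $K_1=\sqrt{\log K}$ and $K_2=K/K_1$. ∎

## 3. Upper bounds

In this section $\delta<1/3$.

### 3.1. Bounding the Optimal Scaling

**Lemma 3.1.** *For $F\in\mathcal V$ and $q\in\{1,2,\infty\}$, we have $\|F\|_q\le C\|F1_H\|_q$. The same holds on any plane for functions of the form $s(x)+t(y)$.*

*Proof.* Let $B=\Omega\setminus H$. For $J\subseteq\{1,2,3\}$, put $\Pi_J=\prod_{i\in J}(I-\mathbf E_i)$. A *$J$-face* is obtained by fixing the coordinates outside $J$.

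If $\phi$ is supported on $B$, then $(\mathbf E_i\phi)^2\le\delta\,\mathbf E_i\phi^2$. The $\mathbf E_i$ are commuting orthogonal projections, so $\Pi_J\succeq I-\sum_{i\in J}\mathbf E_i$. On every $J$-face we therefore have
$$1_B\Pi_J1_B\ \succeq\ (1-3\delta)I\tag{4}$$
as operators on functions supported on $B$. In particular, $L=1_B\Pi1_B$ has an inverse whose $L^2$ norm is at most $C$.

Suppose $\|L\phi\|_\infty\le1$. We show by downward induction on $|J|$ that the normalized $L^2$ norm of $\phi$ on every $J$-face is at most $C$. Expanding $\Pi=\Pi_J\prod_{i\notin J}(I-\mathbf E_i)$ gives
$$1_B\Pi_J\phi=L\phi-\sum_{\emptyset\ne I\subseteq J^c}(-1)^{|I|}\,1_B\Pi_J\Bigl(\prod_{i\in I}\mathbf E_i\Bigr)\phi .$$
On a given $J$-face, the norm of the term indexed by $I$ is at most the norm of $\phi$ on the $(J\cup I)$-face containing it. Now (4) completes the induction step.

The case $J=\emptyset$ says that $L^{-1}$ is bounded on $L^\infty$. Since it is self-adjoint, it is also bounded on $L^1$. Finally, $\Pi F=0$ gives $L(F1_B)=-1_B\Pi(F1_H)$, and $\Pi$ has norm at most $8$ on each $L^q$. The statement for a plane follows from the same proof with two coordinates. ∎

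*Proof of Theorem 1.2.* By (2) and Lemma 3.1, $\Phi(F)\ge c\|F\|_1$. Hence $\Phi$ has a minimizer $F$ on $\mathcal V$, and $\|F\|_1\le C$. By stationarity, $A^*=Ae^F$ has the margins of $P$. Let $F_1,F_2,F_3$ be the canonical potentials of $F$.

*Planes.* We have $A^*\ge\rho e^F$ on $H$, and every line average of $A^*$ is at most $1$. So $F\le\log(3/\rho)$ on at least a third of every line. Averaging over these cells on the line $(x,y)$ shows that
$$G(x,y):=F_3(x,y)-\log(3/\rho)-3\,\mathbf E_3|F_1|-3\,\mathbf E_3|F_2|\ \le\ 0 .$$
Also $\|G\|_1\le C$.

Fix $z$. The function $G$ differs from $F(\cdot,\cdot,z)$ by a function $s(x)+t(y)$. Replacing $F$ by $G$ on this one plane therefore gives another member of $\mathcal V$. By minimality, the average of $Ae^F-PF$ over the plane is at most $1+\|G\|_1$.

By (2), the average of $|F|1_H$ over the plane is at most $C$. Applying the planar part of Lemma 3.1 to $F(\cdot,\cdot,z)-F_3$ shows that the average of $|F|$ over the plane is at most $C$. By symmetry, this holds for all three families of planes.

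*Cells.* Let $M=\max F_+$. On $H$ we have $F_+\le e^F\le A^*/\rho$, so $\mathbf E_iF\le1/\rho+\delta M$. By (1), $M\le3\delta M+C$. Thus $M\le C$.

Using (1) once more, we get $F\le\mathbf E_iF+C$ for each $i$. Consequently
$$\gamma\rho\le\mathbf E_iA^*\le\exp(\mathbf E_iF+C).$$
All line averages of $F$ are therefore bounded below, and (1) gives $F\ge-C$. ∎

*Proof of Corollary 1.3.* Consider
$$\Phi(F_1+F_2+F_3)+\|\mathbf E_2F_1\|_2^2+\|\mathbf E_3F_1\|_2^2+\|\mathbf E_3F_2\|_2^2$$
on the box $\|F_i\|_\infty\le C$. It is minimized by the canonical potentials from Theorem 1.2, for which the last three terms vanish.

For any potentials with sum $F$, we have
$$(I-\mathbf E_2)(I-\mathbf E_3)F_1=(I-\mathbf E_2)(I-\mathbf E_3)F,\qquad (I-\mathbf E_3)F_2=(I-\mathbf E_3)(F-F_1).$$
So $\|F\|_2^2$ and the three penalty terms together control $\sum_i\|F_i\|_2^2$. By Lemma 3.1, the Hessian lies between $cI$ and $CI$ throughout the box. Projected gradient descent then contracts the distance to the minimizer by a constant factor in each step. A step costs $O(N)$, and the error is at most $C$ times that distance. ∎

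### 3.2. Bounding the Error by the Progress

Write $A^{(k)}=A^*e^{U_k}$, where $U_0=-F$ and $U_k=U_{k-1}+\Delta_k$. The gap between the current value of $\Phi$ and its minimum is
$$g_k=\mathbf E[A^*(e^{U_k}-1-U_k)]\le1 .$$
We have $p_k=g_{k-1}-g_k$ and $\operatorname{err}(A^{(k)})\le3\|A^{(k)}-A^*\|_1\le C\sqrt{g_k}$. By Section 3.1,
$$c1_H\le A^*\le C,\qquad\|U_0\|_\infty\le C,\qquad\|U_k\|_1\le C .$$

For $U\in\mathcal V$, let $\mu_R(U)$ be the minimum of $\sum_i\Pr[|u_i|>R]$ over all decompositions $U=u_1+u_2+u_3$ into potentials.

**Lemma 3.2.** *Let $k\ge3$.*

1. *For every $\beta>0$ there is $\tau=\tau(\beta,\gamma,\rho)>0$ such that $\bar p_k\le\tau$ implies $\mu_\beta(U_k)\le\beta$.*
2. *For $R\ge1$ and $\mu=\mu_R(U_k)$, there is a set $S$ of cells with $\Pr[S]\le\mu$ and*
$$g_k\le C_R(\bar p_k+\mu)+C\,\mathbf E[U_k^-1_S].$$

*Proof.* Take a decomposition of $U_k$ and a number $R\ge1$, and let $\mu=\sum_i\Pr[|u_i|>R]$. Let $V\in\mathcal V$ be the sum of the potentials clipped to $[-R,R]$. Let $S$ be the union of the lines on which clipping occurs. Put
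$$I=\mathbf E[A^*(e^{U_k}-1)U_k\,1_{S^c}]\ge0 .$$
Outside $S$ we have $V=U_k$. Parts (1) and (2) of Lemma 2.1 therefore give
$$I\ \le\ C\sqrt{\bar p_k}\,\|V\|_2+CR(\bar p_k+\mu).\tag{5}$$

For (1), use the canonical decomposition. Its potentials are bounded in $L^1$, so some $R\in[1,\tau^{-1/4}]$ satisfies $R\mu\le C/\log(1/\tau)$. For this $R$, inequality (5) shows that $I\to0$ as $\tau\to0$, uniformly over instances. By Lemma 3.1,
$$\|V\|_1\le C\|V1_H\|_1\le C(\sqrt I+I+R\mu)\to0 .$$
Add to the canonical potentials of $V$ the parts removed by clipping. These parts are supported on a fraction $\mu\to0$ of the lines. The result is the required decomposition of $U_k$.

For (2), use an optimal decomposition. Lemma 3.1 gives $\|V\|_2^2\le C_R(I+\mu)$. Substituting this into (5) yields $I\le C_R(\bar p_k+\mu)$. Outside $S$, use $e^u-1-u\le(e^u-1)u$. On $S$, the integrand of $g_k$ is at most $A^{(k)}+CU_k^-$, and Lemma 2.1(2) applies. ∎

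### 3.3. Restoring the Dense Structure of the Planes

For a plane $\sigma$, write $\mathbf E_\sigma$ for the average over its cells. The symbols $\operatorname{avg}_\sigma$ and $\Pr_\sigma$ refer to a random plane, obtained by choosing a family uniformly and then a member of it uniformly.

Let $Q$ be the nondecreasing quantile function of $U$ on $\sigma$. The *depth* of $\sigma$ is
$$\operatorname{dep}_\sigma(U)=-10\int_{0.1}^{0.2}Q(u)\,du .$$
It has the following properties.

- (D1) $U\ge-\operatorname{dep}_\sigma(U)$ on at least $80\%$ of $\sigma$.
- (D2) If $U\ge-m$ on at least $90\%$ of $\sigma$, then $\operatorname{dep}_\sigma(U)\le m$.
- (D3) $\operatorname{dep}_\sigma(U+\Delta)\le\operatorname{dep}_\sigma(U)+10\,\mathbf E_\sigma\Delta^-$.

The first two are immediate. For (D3), subtracting $\Delta^-$ raises no quantile and lowers the integral of $Q$ over $(0,1)$ by exactly $\mathbf E_\sigma\Delta^-$.

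We group the steps into *rounds* of constant length $w$. Put
$$G_t=g_{tw},\qquad d_t=G_{t-1}-G_t,\qquad d_0=0,\qquad\bar d_t=d_{t-1}+d_t .$$

**Lemma 3.3.** *There are constants $w,R,D_0$, depending only on $\gamma$ and $\rho$, such that for every $\zeta>0$ there is $\tau=\tau(\zeta,\gamma,\rho)>0$ with the following property. Call round $t$ loud if $t=1$ or $\bar d_t>\tau$, and put*
$$m_t(\sigma)=(\operatorname{dep}_\sigma(U_{tw})-D_0)_+ .$$
*Then there are integers $\ell_t(\sigma)\ge0$ such that:*

1. *$m_0=0$ and $m_t\le(m_{t-1}-1)_++\ell_t$.*
2. *$\operatorname{avg}_\sigma[e^{c\ell_t}1_{\ell_t>0}]\le\zeta\bar d_t+C\,1_{t\text{ is loud}}$.*
3. *For all large $K$, we have $\mu_R(U_{tw})\le CK\Pr_\sigma[m_{t-1}+\ell_t>0]+C\chi(K)\bar d_t$.*

*The constants $c$ and $C$ do not depend on $\zeta$.*

*Proof.* On each line, let $\omega$ be the probability measure proportional to $A^*$. Immediately after step $k$, every line of the fitted direction satisfies
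$$\sum\omega\,e^{U_k}=1.\tag{6}$$
Choose $c_0\in(0,1/2]$ with two properties. A set containing at least $40\%$ of a line has $\omega$-mass at least $c_0$. A set containing a fraction $u$ of a line has $\omega$-mass at most $u/c_0$. Define
$$\eta=\frac{c_0}8,\qquad\theta=\frac{c_0\eta}8,\qquad\theta'=\frac{\theta\eta\gamma\rho}{16},\qquad C_1=1+\log\frac1{c_0}.$$
Let $w=3W$, where $W$ is an integer with $(2W-2)c_0/4\ge2C_1+5$. Let $D_0$ be a constant that is at least $C_1+4$ and at least $\|U_0\|_\infty$.

Three further parameters depend on $\zeta$. They are chosen in this order: $K_0$ large, then $\beta$ small with $\beta\le\theta/4$ and $2\beta K_0\le\theta'$, and then $\tau$ small. Fix a round $t$ and put $k_0=(t-1)w$.

**Step 1: failing planes.** Call a step *internal* for $\sigma$ if it fits the lines of one of the two directions lying in $\sigma$, and *transversal* otherwise. Let
$$M_\sigma=\max_{k_0\le k\le k_0+w}\mathbf E_\sigma A^{(k)} .$$
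Then $\operatorname{avg}_\sigma M_\sigma\le w+1$.

After an internal step, $\mathbf E_\sigma A^{(k)}\le1$. When $t\ge2$, every transversal step in the range above follows an internal one. Lemma 2.1(3) then gives, for every set $\mathcal S$ of planes and all large $K$,
$$\operatorname{avg}_\sigma[(2+M_\sigma)1_{\mathcal S}]\le 2K\Pr\nolimits_\sigma[\mathcal S]+C\chi(K)\bar d_t .\tag{7}$$

In a loud round, we say that every plane *fails*. In any other round, $\sigma$ fails if
$$\varphi_\sigma:=\sum_{k=k_0+1}^{k_0+w}\ \sum_{j\in\{k-1,k-2\}}\mathbf E_\sigma(A^{(k)}-K_0A^{(j)})_+\ >\ \theta' .$$
In the second case, $\Pr_\sigma[\sigma\text{ fails}]\le C\chi(K_0)\bar d_t$.

Jensen's inequality gives $\mathbf E_\sigma\Delta_k^-\le\log(1+\mathbf E_\sigma e^{-\Delta_k})$. The last average is at most $M_\sigma/(\gamma\rho)$ for an internal step and at most $1/(\gamma\rho)$ for a transversal one. By (D3), the depth of $\sigma$ grows by at most $C\log(2+M_\sigma)$ during the round.

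Set $\ell_t(\sigma)=1+\lceil C\log(2+M_\sigma)\rceil$ if $\sigma$ fails, and $\ell_t(\sigma)=0$ otherwise. Assertion (1) then holds for failing planes.

For a suitable constant $c$, we have $e^{c\ell_t}\le2+M_\sigma$. This proves (2) in loud rounds. In the other rounds, (2) follows from (7) by taking first $K$ and then $K_0$ large. Assertion (3) is trivial in a loud round. From now on, assume that the round is not loud.

**Step 2: regular planes.** At time $k_0-3$, take the decomposition given by Lemma 3.2(1). Afterwards, update it by adding each $\Delta_k$ to the potential of its own direction.

Call a line *exceptional* if its potential exceeds $\beta$ in absolute value at some time in $[k_0-3,k_0+w]$. By Lemma 3.2(1) and equation (3), for small enough $\tau$ at most a fraction $\beta^2$ of the lines of each direction are exceptional.

Call a plane, or the index that defines it, *regular* if at most a fraction $\beta$ of its lines in each of its two directions are exceptional. At most a fraction $2\beta$ of each family is irregular.

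Consider a line lying in two regular planes. On all but a fraction $2\beta$ of its cells, the other two potentials are at least $-\beta$. By (6), its own potential is at most $C\beta$ once it has been fitted. For small $\beta$ we conclude:
$$\text{from time }k_0\text{ on, every line in two regular planes has potential at most }\eta/2.\tag{8}$$

**Step 3: recovery of a plane that does not fail.** Let $\sigma$ be such a plane, regular or not. Name its free coordinates $x$ and $y$. On $\sigma$ we have
$$U_k=f(x,y)+s(x)+t(y),$$
where $f$ is the potential of the transversal lines. Internal steps update $s$ and $t$ alternately.

Consider an internal step. Call the unchanged vector $v$ and the new vector $v'$, and suppose that they are indexed by $x$ and $y$, respectively. Equation (6) becomes
$$\sum_x\omega_y(x)\,e^{f(x,y)+v(x)+v'(y)}=1\qquad\text{for every }y .$$
If $y$ is regular, then $f(x,y)\ge-\beta$ for all but a fraction $\beta$ of the indices $x$. This gives two upper bounds.

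- (a) If $v\ge a$ on at least half of the indices, then $v'\le-a+C_1$ on all regular indices.
- (b) If $v\ge a$ outside a fraction $\theta$ of the indices, then $v'\le-a+\eta$ on all regular indices.

For steps $k>k_0$ there is also a lower bound.

- (c) If $v\le b$ on all regular indices, then $v'\ge-b-\eta$ outside a fraction $\theta$ of the indices. If moreover $v\le b-1$ on at least half of the indices, the bound improves to $v'\ge-b+c_0/2-\eta$.

To prove (c), let $j\in\{k-1,k-2\}$ be the previous internal step. It fitted the lines indexed by $x$, so the cells with irregular $x$ contribute at most $2\beta$ to $\mathbf E_\sigma A^{(j)}$. They therefore contribute at most $2\beta K_0+\varphi_\sigma\le2\theta'$ to $\mathbf E_\sigma A^{(k)}$.

By Markov's inequality, these cells carry more than a share $\eta/4$ of the line $y$ for at most a fraction $\theta/2$ of the indices $y$. Discard these indices and the irregular ones. For every remaining $y$, (8) gives
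$$e^{v'(y)}\sum_{x\text{ regular}}\omega_y(x)e^{v(x)}\ \ge\ (1-\eta/4)e^{-\eta/2}\ \ge\ e^{-\eta}.$$
The sum is at most $e^b$. Under the additional hypothesis, it is at most $e^b(1-c_0(1-1/e))\le e^{b-c_0/2}$. This proves (c).

Say that $v$ has *top $b$ and width $h$* if $v\le b$ on all regular indices and $v\ge b-h$ outside a fraction $\theta$ of the indices. For such a vector there are two cases.

- If $v\ge b-1$ on at least half of the indices, then by (a) and (c), $v'$ has top $-b+1+C_1$ and width $C_1+2$.
- Otherwise, by (b) and (c), $v'$ has top $-b+h+\eta$ and width $h-c_0/4$.

In both cases, $U_k\ge-h-2$ on at least $90\%$ of $\sigma$ from this step until the next internal step.

It remains to start the recursion. Let $D$ be the depth of $\sigma$ at time $k_0$. At that time, let $v_0$ be the more recently updated of $s$ and $t$, and let $v_{-1}$ be the other. On at least a quarter of $\sigma$, both vectors are at most their medians. By (D1), one of these cells has $U_{k_0}\ge-D$ and $|f|\le\beta$. Hence
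$$\operatorname{med}v_0+\operatorname{med}v_{-1}\ge-D-1 .$$

Let $v_1,\dots,v_{2W}$ be the vectors produced during the round. By (a), on regular indices,
$$v_0\le-\operatorname{med}v_{-1}+C_1,\qquad v_1\le-\operatorname{med}v_0+C_1 .$$
By (c), $v_1$ has width $D+2C_1+2$. By the choice of $W$, the vector $v_{2W-1}$ has width $\max(D-3,C_1+2)$. By (D2), the depth at the end of the round is at most $\max(D-1,D_0)$. This completes the proof of assertion (1).

**Step 4: counting lines with large potential.** Call $\sigma$ *calm* if $m_{t-1}(\sigma)=\ell_t(\sigma)=0$. For a calm plane, the vectors $v_1,\dots,v_{2W}$ all have width at most $C$, and their tops satisfy $|b_r+b_{r+1}|\le C$. Since $W$ is a constant,
$$|v_r-(-1)^{r+1}b_1|\le C$$
on all regular indices outside a set of fraction $\theta$. If $\sigma$ is also regular, then $|v_1|\le\beta$ on most indices, so $|b_1|\le C$.

For every calm plane, subtract its number $b_1$ from the potentials of its lines in the direction of $v_1$. Add the same number to the potentials of its lines in the other direction. These shifts do not depend on time and do not change $U_k$. A crossing regular plane contributes a shift of at most $C$. So from time $k_0+3$ on, in each calm plane and each of its two directions, at least $95\%$ of the lines have shifted potential in $[-C,C]$.

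Call a line calm if both planes containing it are calm. On at least $90\%$ of the cells of a calm line, the other two potentials are at least $-C$. By (6), from time $k_0+6$ on every calm line has potential at most $C$.

Suppose that a calm line ends the round with potential less than $-R$, where $R$ is a large constant. Consider the last step that fitted it. Every cell of the line whose third plane is calm then had $U_k\le-R+2C$. By (6), at least half of the mass of the line lay in planes that are not calm.

The fraction of such lines is therefore at most $C\operatorname{avg}_\sigma[M_\sigma1_{\sigma\text{ not calm}}]$. The fraction of lines that are not calm is at most $C\Pr_\sigma[\sigma\text{ not calm}]$. Assertion (3) now follows from (7). ∎

### 3.4. Combining the Estimates

*Proof of Theorem 1.1.* Fix an integer $q\ge2$. We first prove that $G_t\le C_q(t+1)^{1-q}$. Write
$$\mu_t=\mu_R(U_{tw}),\qquad\Sigma_T=\sum_{j\le T}j^qd_j .$$

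**The size of negative potentials.** For $\lambda\ge1$, equation (3) gives $\mathbf E(\Delta_k^--\lambda)_+\le Ce^{-\lambda}p_k$. Let $\Lambda\ge1$, and use $\lambda=\Lambda\sqrt{t/j}$ for the steps of round $j\le t$. These thresholds sum to at most $2w\Lambda t$. Since $U_{tw}^-\le C+\sum_{k\le tw}\Delta_k^-$, Lemma 3.2(2) yields
$$G_t\le Cd_t+C\Lambda t\,\mu_t+C\sum_{j\le t}e^{-\Lambda\sqrt{t/j}}d_j .\tag{9}$$

**The number of rounds in which a plane is not calm.** Fix $T\ge2$ and a plane. Let $\hat m_t\ge m_t$ be the integer sequence defined by equality in Lemma 3.3(1).

Call $\ell_j$ *large* if $\ell_j\ge\frac18\sqrt{T/j}$. A nonzero $\ell_j$ that is not large has $j<T/64$, and all such terms sum to at most $T/32$. If they were the only terms, $\hat m$ would be zero at time $\lfloor T/2\rfloor$. The recursion is $1$-Lipschitz, so $\hat m_{\lfloor T/2\rfloor}$ is at most the sum of the large terms up to that time.

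Each round with $\hat m_{t-1}>0$ removes one unit. The number of $t\in(T/2,T]$ with $m_{t-1}+\ell_t>0$ is therefore at most twice the sum of the large $\ell_j$ with $j\le T$. By Lemma 3.3(2),
$$\sum_{T/2<t\le T}\Pr\nolimits_\sigma[m_{t-1}+\ell_t>0]\le C\sum_{j\le T}e^{-c\sqrt{T/j}}\bigl(\zeta\bar d_j+1_{j\text{ is loud}}\bigr).\tag{10}$$

**The recursion.** Average (9) over $t\in(T/2,T]$, using $G_T\le G_t$, Lemma 3.3(3) and (10). For $u\ge1$, we have $e^{-cu}\le C_qu^{-2q}$ and $e^{-\Lambda u}\le C_qe^{-\Lambda/2}u^{-2q}$. We obtain
$$T^qG_T\le C_q\Bigl(\frac1T+e^{-\Lambda/2}+\Lambda\chi(K)+\Lambda K\zeta\Bigr)\Sigma_T+C_q\Lambda K\sum_{\substack{j\le T\\ j\text{ loud}}}j^q .$$
Choose $\Lambda$, then $K$, then $\zeta$, and finally $T_0$, so that the coefficient of $\Sigma_T$ is at most $2^{-q}/q$ for $T\ge T_0$. This fixes $\tau$.

There are at most $1+2/\tau$ loud rounds. Let $\kappa_T$ be the last loud round not exceeding $T$, and put $\kappa_0=1$. Then
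$$T^qG_T\le\frac{2^{-q}}q\,\Sigma_T+C_q\kappa_T^q\qquad(T\ge T_0).\tag{11}$$

We claim that $G_T\le D\kappa_T^q(T+1)^{1-q}$ for a large constant $D=D(q,\gamma,\rho)$. This holds for $T<T_0$ if $D$ is large enough. For $T\ge T_0$, summation by parts and induction give
$$\Sigma_T\le\sum_{j<T}q(j+1)^{q-1}G_j\le qD\kappa_T^qT .$$
By (11),
$$G_T\le(2^{-q}D+C_q)\kappa_T^qT^{1-q}\le D\kappa_T^q(T+1)^{1-q},$$
provided that $D\ge2^qC_q$. This proves the claim.

If $t\ge2$ is loud, then $G_{t-2}>\tau$, and so $(t-1)^{q-1}\le D\kappa_{t-2}^q/\tau$. The index of each loud round is thus bounded in terms of the index of the previous one. Since the number of loud rounds is bounded, $\kappa_T\le C_q$ for all $T$. We conclude that
$$g_k\le C_q\,k^{1-q}\qquad\text{for all }k\ge1\text{ and }q\ge2.\tag{12}$$
Since $\operatorname{err}(A^{(k)})\le C\sqrt{g_k}$, this proves the bound $C_a\varepsilon^{-a}$.

**The linear phase.** By (12), $g_k\le1/N$ for all $k\ge C_aN^a$. For these $k$, every cell satisfies $A^*(e^{U_k}-1-U_k)\le1$. Hence $|U_k|\le C$ on $H$, and Lemma 3.1 gives $\|U_k\|_\infty\le C$.

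Lemma 3.2(2) now applies with a constant $R$ and with $\mu=0$. It gives $g_k\le C(g_{k-2}-g_k)$. So the gap contracts by a constant factor every two steps, and $C\log(1/\varepsilon)$ further steps suffice. ∎

## 4. Lower bounds

The construction perturbs a $3\times3\times3$ block pattern. The same pattern underlies Pebody's example of an array that no Latin square avoids, reported in [CÖ06].

*Proof of Theorem 1.4.* Split each of $X,Y,Z$ into three equal classes, labelled $1,2,3$. Let $H$ consist of the cells whose labels $(i,j,l)$ take exactly two distinct values. This set occupies $2/3$ of every line.

Put $P=1_H$ and $\eta=20\varepsilon$, and take any $\beta\in(0,\eta/8]$. Define
$$A=\begin{cases}1&\text{on }H,\\ \eta&\text{if }i,j,l\text{ are distinct},\\ \beta&\text{if }i=j=l.\end{cases}$$
The instance is $(2/3,1)$-dense. The table $P$ has the same margins as the constant table $2/3$, so $\Phi(F)=\mathbf E[Ae^F-\frac23F]$. This function is coercive, so an exact scaling $A^*$ exists.

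Consider
$$F_0=(1_{i=j}-\tfrac13)+(1_{j=l}-\tfrac13)+(1_{i=l}-\tfrac13)\in\mathcal V .$$
It equals $0$ on $H$, $-1$ on the six blocks with distinct labels, and $2$ on the three diagonal blocks. For every table $W$,
$$|\mathbf E[WF_0]|=|\mathbf E[(W-P)F_0]|\le\operatorname{err}(W).$$
In particular, if $A/2\le W\le2A$, then
$$\operatorname{err}(W)\ge\frac\eta9-\frac{4\beta}9\ge\frac\eta{18}>\varepsilon.\tag{13}$$

We have $\Phi\ge\mathbf E[1_H(e^F-F)]\ge2/3$ and $\Phi(0)\le2/3+\eta/3$. Hence $\sum_kp_k\le\eta/3$. Each $\Delta_k$ is constant on nine equal blocks of lines, so equation (3) gives
$$\sum_k\max\psi(\Delta_k)\le5\eta\le0.1 .$$
It follows that $|\Delta_k|\le1$. On this range $\psi(u)\ge u^2/3$, and therefore $\sum_k\|\Delta_k\|_\infty^2\le300\varepsilon$.

For $k\le10^{-3}/\varepsilon$, Cauchy–Schwarz gives
$$\sum_{j\le k}\|\Delta_j\|_\infty\le\sqrt{0.3}<\log2 .$$
So (13) applies to $A^{(k)}$.

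Finally, $\mathbf E[A^*F_0]=0$ says that $A^*$ has the same average on the diagonal blocks as on the blocks with distinct labels. Hence $\max(A^*/A)/\min(A^*/A)\ge\eta/\beta$, which is unbounded as $\beta\to0$. ∎

## Appendix A. Proof of Theorem 1.5

We construct a dense data table with constant margins by linear programming duality. Treating the dual inequality one plane at a time is also the approach of [HC26] to fractional triangle decompositions.

**Lemma A.1.** *If $F\in\mathcal V$ is negative on at most a fraction $2/7$ of every line, then $\mathbf EF\ge0$.*

*Proof.* After duplicating indices, we may assume that $|X|=|Y|$. Write
$$F=f(x,y)-s_z(x)+t_z(y).$$
Apply linear programming duality to the assignment problem with costs $f$. Move the optimal dual variables into $s_z$ and $t_z$, and identify $X$ with $Y$ along an optimal matching. Then $f\ge0$ and $f(x,x)=0$.

Let $D_z=\{x:F(x,x,z)<0\}=\{s_z>t_z\}$, and put
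$$\kappa_z(x,y)=\frac14+\frac{21}{16}\bigl(1_{D_z}(x)+1_{D_z}(y)\bigr).$$
The average of $\kappa_z(x,y)$ over $z$ is at most $\frac14+\frac{21}{16}\cdot\frac47=1$. It therefore suffices to prove, for each $z$, that
$$\mathbf Es_z-\mathbf Et_z\le\mathbf E[\kappa_zf].\tag{14}$$

Fix $z$. For real $u$, let $S=\{s_z>u\}$ and $T=\{t_z\le u\}$. Let $a$ and $b$ be their densities, and put $v=a+b-1$. Then
$$\int v\,du=\mathbf Es_z-\mathbf Et_z,\qquad\int1_{S\times T}\,du=(s_z(x)-t_z(y))_+ .$$
The last expression is at most $f(x,y)$ wherever $F\ge0$. So (14) will follow from
$$\mathbf E[\kappa_z1_{S\times T}1_{F\ge0}]\ge v.\tag{15}$$

We may assume $v>0$ and, by symmetry, $a\ge b$. The set $S\cap T$ lies in $D_z$ and has density at least $v$. Counting the nonnegative cells in each row and column bounds the left side of (15) below by
$$\frac14\,b\Bigl(a-\frac27\Bigr)+\frac{21}{16}\,v\Bigl[\Bigl(a-\frac27\Bigr)+\Bigl(b-\frac27\Bigr)_+\Bigr].\tag{16}$$
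Fix $v$, so that $a=1+v-b$ and $v\le b\le(1+v)/2$.

Suppose first that $b\ge2/7$. The function $b(a-\frac27)$ is concave in $b$. At both $b=2/7$ and $b=(1+v)/2$ it is at least $\frac14(\frac37+v)$. Thus (16) is at least
$$\frac{(1+21v)(3+7v)}{112}=v+\frac{3(1-7v)^2}{112}\ge v .$$

Now suppose that $v\le b\le2/7$. On this range, (16) is concave in $b$. The endpoint $b=2/7$ has just been treated. At $b=v$, its value is $\frac{125}{112}v\ge v$. This proves (15). ∎

*Proof of Theorem 1.5.* Let $H=\{A\ge\rho\}$. Choose a rational $\tau>0$ with $(1+\tau)(\delta+\tau)\le2/7$. We first show that
$$c\|F\|_1\le\mathbf EF+C\,\mathbf E[F^-1_H]\qquad(F\in\mathcal V).\tag{17}$$

Put
$$G=F+\tau^{-1}\sum_i\mathbf E_i[F^-1_H]\in\mathcal V .$$
By Markov's inequality, the set $B=\{G<0\}$ occupies at most a fraction $\delta+\tau$ of every line.

Let $\alpha$ be the vector of plane averages of $G$ in one family. Duplicate indices so that the planes with $\alpha<0$ have their relative weight multiplied by $1+\tau$. Lemma A.1 applies to the resulting table and gives $\mathbf EG\ge\tau\,\mathbf E\alpha^-$. Hence $\mathbf EG\ge0$ and $\|\alpha\|_1\le C\,\mathbf EG$.

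Multiply identity (1) for $G$ by $-1_B$ and average. This gives
$$\|G^-\|_1\le3(\delta+\tau)\|G^-\|_1+C\,\mathbf EG .$$
Since $3(\delta+\tau)\le6/7$, we obtain $\|G\|_1\le C\,\mathbf EG$. This implies (17). We may take $C\ge c$ there.

We claim that some table $W$ with $c1_H\le W\le C1_H$ has all line averages equal to one. If not, the separation theorem gives $F\in\mathcal V$ with $\mathbf E[WF]>\mathbf EF$ for every table $W$ between these bounds. Minimizing over $W$ yields
$$c\,\mathbf E[F_+1_H]-C\,\mathbf E[F^-1_H]>\mathbf EF,$$
which contradicts (17).

Put $P=\rho W/C$. Then $(A,P)$ is a $(\gamma,c\rho/C)$-dense instance with constant margins. Replacing its targets by unit line sums multiplies $A^*$ and every iterate $A^{(k)}$ with $k\ge1$ by $C/(\rho n)$. Theorem 1.2 gives the claimed scaling. Theorem 1.1, applied with accuracy of order $\varepsilon/n^2$, gives the iteration bound. ∎
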